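# A cusp instead of a gap in the multifractal spectrum of the Ising perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $p=\gamma N$ random patterns divides the $2^N$ coupling vectors of the Ising perceptron into cells. Weigt and Engel predicted that above the transition to perfect generalization, $\gamma>\gamma_g$, the multifractal spectrum $f(\alpha)$ consists of a band and an isolated point $(1,1)$, with a gap between them. We prove, for Gaussian and for binary patterns, that there is no gap at any fixed $\gamma\ge1$. For $\gamma>\gamma_g$ the point $(1,1)$ is the tip of a cusp, $1-f(\alpha)\sim\gamma\sqrt{8(1-\alpha)/(\pi\ln2)}$. For Gaussian patterns and $N\ll p\ll N^{3/2}$ we also find the logarithm of the size of the largest cell to leading order, except at a discrete set of transition points. It is $\pi(\ln2)^2N^3/(16p^2)$ outside the window $p\asymp N^{3/2}/\sqrt{\ln N}$. Inside this window the size is a power of $N$ whose exponent makes infinitely many jumps.

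## I. Introduction

Storage and generalization in a perceptron are both governed by the sizes of the cells into which the input patterns cut the coupling space [2]. Extending a method of Monasson and O'Kane [3], Weigt and Engel [1] used replicas to calculate the number $2^{Nf(\alpha)}$ of cells of relative size $2^{-\alpha N}$. For binary couplings and $\gamma>\gamma_g\approx1.25$ they found cells with a single element, at $\alpha=1$, and a band of large cells ending at some $\alpha_{\max}<1$. They concluded that the spectrum has a gap in between (Secs. IV A and IV D of [1]).

Their spectrum is defined by counting cells but is calculated by a Legendre transformation, which cannot detect non-concave parts. In the present paper we count the cells directly. For Gaussian or binary patterns and fixed $\gamma\geq1$, every exponential size below the largest one is taken by exponentially many cells. For $\gamma>\gamma_g$ the spectrum rises to $(1,1)$ with infinite slope, and we find its exact asymptotic form there.

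The same method shows how far perfect generalization is from holding for *all* teachers. At every fixed loading, some teachers remain consistent with exponentially many students. For Gaussian patterns we follow the worst teacher through the range $N\ll p\ll N^{3/2}$ and find an infinite sequence of discontinuous transitions.

Most earlier rigorous work concerns typical cells. Perfect generalization for a random teacher was predicted in [4,5] and proved for large enough loading in [6], and the replica formula for the teacher's cell was proved in [7]. For random outputs, the capacity [8] and the free energy at positive temperature [9] are known. None of these results describes the exponentially rare cells considered here. Results on one-bit compressed sensing [10] bound the diameters of all cells. A diameter bound gives only $\exp[O(N\ln\gamma/\gamma^2)]$ for the largest cell, and we shall see that the logarithm is superfluous. We know of no earlier proof that exponentially large cells exist at every loading.

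Several ideas are borrowed. That a solution with a margin is surrounded by many other solutions is the picture of Baldassi et al. [11]; see [12] for rigorous constructions of rare clusters. Lemma 1 is a version of an argument of Talagrand [13]. Lemma 2 adapts the second moment calculation of Aubin, Perkins and Zdeborová [14]. Lemma 3 is an approximate relative of Kleitman's diameter theorem [15]. Universality for Ising perceptrons was studied in [16], and the trees of Section V are analyzed as in the generalized random energy model [17].

Section II contains the definitions and three tools. In Section III we calculate the probability that a random teacher has a cell of small positive entropy. Section IV derives the spectrum at fixed loading, Section V treats the largest cell, and the last section is a summary.

## II. General formalism

### A. Cells and spectrum

The couplings are $J\in\{\pm1\}^N$, and distance means Hamming distance. The patterns $\xi^1,\dots,\xi^p$ are independent standard Gaussian vectors. In Section IV they may also be *binary*, that is, uniform on $\{\pm1\}^N$ with $N$ odd. We write $\gamma=p/N$, and $p=\lfloor\gamma N\rfloor$ when $\gamma$ is fixed. "With high probability" (w.h.p.) refers to $N\to\infty$. Further, $H$ is the binary entropy in natural units, $Z,Z_0,Z_1,\dots$ are independent standard Gaussians, and $\Phi$ is their distribution function.

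A *cell* is a nonempty set $C=\{J:\operatorname{sgn}(J\cdot\xi^\mu)=\sigma^\mu\ \forall\mu\}$. Its entropy $s$ and crowding index $\alpha$ are given by
$$|C|=e^{sN}=2^{(1-\alpha)N}.$$
The largest cell has $M_{\max}=e^{s_{\max}N}$ elements.

We do not assume that the spectrum exists as a limit. Let $f_-(\alpha)$ be the supremum of all $f$ such that, for every $\delta>0$, w.h.p. at least $2^{fN}$ cells have index within $\delta$ of $\alpha$. Let $f_+(\alpha)$ be the infimum of all $f$ such that, for some $\delta>0$, w.h.p. at most $2^{fN}$ cells do.

Let $C_J$ be the cell containing $J$, and put
$$W(s)=2^{-N}\#\{J:|C_J|\ge e^{sN}\}.$$
By symmetry $\mathbb EW(s)=\mathbb P(|C_{\mathbf 1}|\ge e^{sN})$, where $\mathbf 1=(1,\dots,1)$. For a set $T$ of coordinates, $J_T$ is $\mathbf 1$ with the signs in $T$ reversed, and $\xi(T)=\sum_{i\in T}\xi_i$.

We define $\gamma_g$ as the infimum of the $\gamma$ for which $N^{-1}\ln|C_{\mathbf 1}|\to0$ in probability with Gaussian patterns. Its numerical value is not needed. There are at most $2^p$ cells, so $\gamma_g\ge1$. A Gaussian pattern separates two couplings at distance $\rho N$ with probability
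$$\tfrac2\pi\arcsin\sqrt\rho\ \ge\ \tfrac2\pi\sqrt\rho, \tag{1}$$
and a first moment bound then gives $\gamma_g<\infty$.

Besides Azuma's inequality we use two standard results.

- *Slepian's inequality* [18]. For a centered Gaussian vector with unit variances, the probability that all coordinates are positive is nondecreasing in the correlations.
- *McDiarmid's inequality* [19]. Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. Then it deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-2t^2/(nc^2)}$.

### B. Cutting a set by one pattern

For $0\le\rho<1$ put
$$\omega_m(\rho)=\mathbb P\big(\sqrt\rho Z_0+\sqrt{1-\rho}\,Z_i>0\text{ for }i=1,\dots,m\big).$$
Then $\omega_m(1/2)=1/(m+1)$, and $\omega_m(\rho)\to0$ as $m\to\infty$.

**Lemma 1.** *Let $S$ be a finite set of unit vectors, each of which has inner product greater than $\rho$ with at most $D$ members of $S$, itself included. Suppose $|S|\ge2mD$. For standard Gaussian $\xi$, the fraction $\varphi$ of the $u\in S$ with $\xi\cdot u>0$ satisfies $\mathbb P(\varphi<1/(4m))\le2\omega_m(\rho)$.*

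*Proof.* As long as $mD$ vectors remain, we can greedily remove a block of $m$ vectors with pairwise inner products at most $\rho$. This gives at least $|S|/(2m)$ blocks. By Slepian's inequality, a block misses the positive half-space with probability at most $\omega_m(\rho)$. By Markov's inequality, more than half of the blocks miss it with probability at most $2\omega_m(\rho)$. ∎

For fixed $m$, and uniformly in $J^1,\dots,J^m\in\{\pm1\}^N$,
$$\mathbb P_{\rm binary}(\xi\cdot J^a>0\ \forall a)-\mathbb P_{\rm Gauss}(\xi\cdot J^a>0\ \forall a)\to0. \tag{2}$$
Indeed, the central limit theorem applies along any subsequence on which the overlaps converge, and the limit law does not charge the boundary of the orthant. For sets of normalized couplings and fixed $m$, Lemma 1 therefore holds for binary patterns up to an error $o(1)$.

We say that a pattern *splits* a set if it gives both outputs on it. Let $B$ consist of $m$ couplings at pairwise distances at least $d$, where $m\to\infty$ and $d\ln m=o(N)$. Then for Gaussian $\xi$
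$$\mathbb P(\xi\text{ splits }B)\ge(1-o(1))\sqrt{\frac2\pi}\sqrt{\frac{4d\ln m}N}. \tag{3}$$
To see this, put $\rho=1-2d/N$, $a=\sqrt{(1-\rho)/\rho}$ and $Y=\max_{1\le i\le m}Z_i$. By Slepian's inequality the probability is at least
$$1-2\omega_m(\rho)=\mathbb E[2\Phi(aY)-1]=\sqrt{2/\pi}\,a\,\mathbb EY+O(a^3\,\mathbb E|Y|^3).$$
Now use $\mathbb EY\sim\sqrt{2\ln m}$ and $\mathbb E|Y|^3=O(\ln^{3/2}m)$.

### C. Couplings with prescribed margins

**Lemma 2.** *Let $n\to\infty$, let $I_1,\dots,I_p$ be deterministic intervals, and put $a_\mu=\mathbb E[Z;Z\in I_\mu]$. Assume*
$$\max_\mu|I_\mu|\to0,\qquad\limsup\frac1{n\sqrt{2\pi}}\sum_\mu|I_\mu|<\ln2,\qquad\sum_\mu a_\mu^2=o(\sqrt n).$$
*For Gaussian patterns in $\mathbb R^n$, let $X$ count the $y\in\{\pm1\}^n$ with $\xi^\mu\cdot y/\sqrt n\notin I_\mu$ for all $\mu$. Then $X/\mathbb EX\to1$ in probability.*

*Proof.* Put $P_\mu=\mathbb P(Z\in I_\mu)\le|I_\mu|/\sqrt{2\pi}$. Let $c_\mu(t)$ be the covariance of the indicators of $I_\mu$ at two standard Gaussians with correlation $t$. With $t$ the overlap of two independent uniform vectors $y$,
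$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E_t\prod_\mu\Big(1+\frac{c_\mu(t)}{(1-P_\mu)^2}\Big).$$
The product is always at most $\prod_\mu(1-P_\mu)^{-1}\le2^{(1-\eta)n}$ for some $\eta>0$. Choose $t_0<1$ with $\mathbb P(|t|>t_0)\le2^{-(1-\eta/2)n}$. The range $|t|>t_0$ then contributes $o(1)$.

By the Hermite expansion, $c_\mu(t)$ is a power series with nonnegative coefficients that begins with $a_\mu^2t$. For $|t|\le t_0$ it follows that
$$c_\mu(t)\le a_\mu^2|t|+\frac{t^2}{t_0^2}c_\mu(t_0),\qquad c_\mu(t_0)\le\frac{|I_\mu|^2}{2\pi\sqrt{1-t_0^2}}.$$
Since $\sum_\mu|I_\mu|^2=o(n)$, the product is at most $\exp[o(\sqrt n)|t|+o(n)t^2]$. Its mean tends to one, because $\sqrt n\,t$ is uniformly sub-Gaussian. Chebyshev's inequality finishes the proof. ∎

### D. Well separated subsets

A set without many points at mutual distances above $d$ is covered by few balls of radius $d$. The next lemma shows that it is hardly larger than a ball of radius $d/2$. This factor two is what makes our constants exact.

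**Lemma 3.** *Let $0<\varepsilon\le1$ and $u=(1+\varepsilon)d/2\in(0,N]$. If a nonempty $A\subset\{\pm1\}^N$ contains no $m$ points at pairwise distances greater than $d$, then*
$$\ln|A|\le8\varepsilon^{-2}\ln(2m)+u\ln(e^2N/u).$$

*Proof.* Every subset of $A$ is covered by fewer than $m$ Euclidean balls of squared radius $4d$ centered in that subset. In particular, some $B\subset A$ with $|B|\ge|A|/m$ lies in one such ball.

Suppose that $B$ lies in a Euclidean ball of squared radius $r^2\ge2(1+\varepsilon)d$. Take its center as the origin and put $\lambda=\varepsilon/4$. If at least half of the points of $B$ have $|y|^2\le(1-\lambda)r^2$, keep those. Otherwise there is an $x\in B$ with $|x|^2>(1-\lambda)r^2$ such that at least $|B|/(2m)$ points $y\in B$ have $|y-x|^2\le4d$. Keep these points. They satisfy
$$\begin{aligned}|y-\lambda x|^2&=(1-\lambda)|y|^2+\lambda|y-x|^2-\lambda(1-\lambda)|x|^2\\&\le r^2\Big[1-\lambda\Big(2-2\lambda-\frac2{1+\varepsilon}\Big)\Big]\le r^2\Big(1-\frac{\varepsilon^2}8\Big).\end{aligned}$$
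In both cases we lose at most a factor $2m$ in size and reduce $r^2$ by the factor $1-\varepsilon^2/8$. After at most $8/\varepsilon^2$ steps, the first one included, we have $r^2<2(1+\varepsilon)d=4u$.

Let $\delta_i$ be the frequency of $-1$ in coordinate $i$ on the final set $B$, and put $v_i=\delta_i(1-\delta_i)$. The variances $4v_i$ sum to at most $r^2$, so $\sum_iv_i\le u$. Moreover
$$H(\delta_i)=-v_i\ln v_i-\delta_i^2\ln\delta_i-(1-\delta_i)^2\ln(1-\delta_i)\le v_i\ln(e^2/v_i).$$
Subadditivity of entropy and Jensen's inequality give $\ln|B|\le u\ln(e^2N/u)$. ∎

## III. Cells of small entropy

Put
$$L=\ln\frac1s,\qquad\Lambda=\ln\frac{\gamma^2}s,\qquad\kappa=\sqrt{\frac{4s\Lambda}L},\qquad R=\sqrt{\frac2\pi}\,\gamma\kappa .$$

**Theorem 1.** *Let the patterns be Gaussian. Let $\gamma$ and $s$ depend on $N$, with $\liminf\gamma>\gamma_g$, $s\to0$ and $sN/\ln N\to\infty$.*

*(a) If $\limsup R<\ln2$, then $-\ln W(s)/(RN)\to1$ in probability.*

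*(b) If $\liminf R>\ln2$, then $W(s)=0$ w.h.p.*

To leading order in the exponent, $e^{-RN}$ is the probability that the teacher has margin $\kappa$ on all patterns. A margin is thus an optimal way of producing a large cell.

Removing patterns can only increase $W$, so we may assume $R\le1$ also in (b). Then $1\le\gamma\le s^{-1/2}$ and $L\le\Lambda\le2L\le2\ln N$. In particular $\gamma\sqrt s\le R\le2.3\,\gamma\sqrt s$. Fix a small $\varepsilon\in(0,1/2)$.

### A. Upper bound

**Lemma 4.** *For $\gamma_0>\gamma_g$ and $\rho>0$ there is $c>0$ such that, for large $N$ and all $p\ge\gamma_0N$, the cell $C_{\mathbf 1}$ contains a point at distance at least $\rho N$ from $\mathbf 1$ with probability at most $e^{-cN}$.*

*Proof.* Take $\gamma'\in(\gamma_g,\gamma_0)$ and $\eta>0$. Let $C'$ be the cell of $\mathbf 1$ for the first $p'=\lfloor\gamma'N\rfloor$ patterns. Let $C^U$ be its cell when a set $U$ of $\lfloor\delta N\rfloor$ of these is omitted. The patterns in $U$ cut any set into at most $2^{\delta N}$ pieces. Averaging over the teacher therefore gives
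$$\mathbb P\big(|C'|\le e^{-\eta N/2}|C^U|\big)\le2^{\delta N}e^{-\eta N/2}.$$
For small $\delta$ the sum of this bound over all $U$ tends to zero. Also $|C'|<e^{\eta N/2}$ w.h.p., since $\gamma'>\gamma_g$. Hence w.h.p. $|C^U|<e^{\eta N}$ for all $U$.

Let $F$ be the least number of patterns that must be changed to achieve $|C'|\ge e^{\eta N}$. We have shown that $F>\delta N$ w.h.p. By McDiarmid's inequality, $\mathbb P(|C'|\ge e^{\eta N})=\mathbb P(F=0)$ is exponentially small.

By (1), a point of $C'$ at distance at least $\rho N$ from $\mathbf 1$ survives the remaining patterns with probability at most $\exp[-2(\gamma_0-\gamma')\sqrt\rho\,N/\pi]$. Choose $\eta=(\gamma_0-\gamma')\sqrt\rho/\pi$ and sum over $C'$. ∎

We first confine $C_{\mathbf 1}$ to the ball of radius $100sN$ around $\mathbf 1$. Choose $\rho_0$ such that $H(\rho)\le\sqrt\rho/\pi$ for $\rho\le\rho_0$. By (1), the expected number of points of $C_{\mathbf 1}$ at distances between $100sN$ and $\rho_0N$ is at most
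$$N\exp(-10\gamma\sqrt s\,N/\pi)\le e^{-RN}.$$
Points beyond $\rho_0N$ also occur with probability at most $e^{-RN}$. If $\gamma\ge\pi/\sqrt{\rho_0}$, this follows from (1) and a sum over all $2^N$ points. If $\gamma$ is smaller, then $R=o(1)$ and it follows from Lemma 4.

Now put
$$d=2(1-2\varepsilon)\frac{sN}L,\qquad m=\Big\lceil\frac{\gamma}{\sqrt s\,L^2}\Big\rceil ,$$
so that $\ln m\sim\Lambda/2$. The bound of Lemma 3 is then at most $(1-\varepsilon+o(1))sN$. Hence a cell with at least $e^{sN}$ elements contains $m$ points at pairwise distances greater than $d$.

The number of $m$-point subsets of the ball of radius $100sN$ is at most
$$e^{mNH(100s)}=e^{O(\gamma\sqrt sN/L)}=e^{o(RN)}.$$
By (3), each pattern splits a given well separated subset with probability at least $(\sqrt{1-2\varepsilon}-o(1))\sqrt{2/\pi}\,\kappa$. A union bound gives
$$\mathbb EW(s)\le\exp\big[-(\sqrt{1-2\varepsilon}-o(1))RN\big].$$
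Markov's inequality yields the upper bound on $W$ in (a). It also yields (b), because $W(s)>0$ implies $W(s)\ge2^{-N}$.

### B. Lower bound

Put $\kappa_1=(1+2\varepsilon)\kappa$, with $\varepsilon$ so small that $(1+2\varepsilon)\limsup R<\ln2$. Call $J$ *wide* if $|\xi^\mu\cdot J|>\kappa_1\sqrt N$ for all $\mu$. By Lemma 2, the number of wide couplings is w.h.p. asymptotic to its mean,
$$2^N\exp[-(1+2\varepsilon+o(1))RN].$$
It suffices to prove
$$\mathbb P\big(|C_{\mathbf 1}|\ge e^{sN}\ \big|\ \mathbf 1\text{ is wide}\big)\to1, \tag{4}$$
since by Markov's inequality almost all wide couplings then lie in such cells.

Let $k=\lceil(1+\varepsilon)sN/L\rceil$, so that $\ln\binom Nk\sim(1+\varepsilon)sN$. For $|T|=k$ write
$$J_T=\cos\theta\,\mathbf 1+\sqrt N\sin\theta\,u_T,\qquad\cos\theta=1-2k/N.$$
The $u_T$ are unit vectors orthogonal to $\mathbf 1$, and
$$u_T\cdot u_{T'}=\frac{|T\cap T'|-k^2/N}{k-k^2/N}\le\frac{|T\cap T'|}k .$$
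Under the conditioning in (4) the patterns remain independent. For one pattern put $h=\xi\cdot\mathbf 1/\sqrt N$, and let $\xi'$ be $\operatorname{sgn}h$ times the component of $\xi$ orthogonal to $\mathbf 1$. This is a standard Gaussian vector in $\mathbf 1^\perp$, independent of $h$. The point $J_T$ *survives*, that is, it gets the same output as $\mathbf 1$, exactly when $\xi'\cdot u_T>-|h|\cot\theta$.

Put $t=\kappa_1\cot\theta$. Since $\tan^2\theta\sim4(1+\varepsilon)s/L$, we have $\tan\theta\le\sqrt s$ and $t^2\ge(1+2\varepsilon)\Lambda$ for large $N$. The conditional density of $|h|$ is at most one. A given $J_T$ is therefore lost with probability at most
$$\int_{\kappa_1}^\infty\Phi(-h\cot\theta)\,dh\le\tan\theta\,e^{-t^2/2}\le\frac{s^{1+\varepsilon}}\gamma=:\beta .$$

Present the patterns one by one, and stop if fewer than $e^{sN}$ of the points $J_T$ remain. Let $\varphi$ be the fraction that survives the next pattern. Given the past, $\mathbb E(1-\varphi)\le\beta$.

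The number of $T'$ with $|T\cap T'|>k/2$ is at most
$$D=2^k(2eN/k)^{k/2}=e^{(1+\varepsilon+o(1))sN/2}.$$
Before stopping, Lemma 1 therefore applies with $\rho=1/2$ and any $m\le N^2$. It gives $\mathbb P(\varphi<1/(4m))\le2/(m+1)$. So the truncated loss $\ell=\min\{-\ln\varphi,\ln(4N^2)\}$ satisfies $\mathbb P(\ell>z)\le8e^{-z}$.

With $z=\ln(1/\beta)\in[1,2L]$ we have $\min(\ell,z)\le2z(1-\varphi)$, and hence
$$\mathbb E\ell\le2z\beta+8\beta\le20L\beta .$$
The truncation is ever used with probability at most $2p/N^2\to0$, because $p\le N/\sqrt s\le N^{3/2}$. The expected sum of the truncated losses is at most $20pL\beta=20Ls^\varepsilon\cdot sN=o(sN)$. Stopping requires a total loss of $(\varepsilon+o(1))sN$, so w.h.p. it does not occur. This proves (4) and Theorem 1. ∎

## IV. The spectrum at fixed loading

In this section $\gamma$ is fixed, and the patterns are Gaussian or binary.

### A. Self-averaging and binary patterns

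**Lemma 5.** *Fix $a>0$ and $0<\eta<s$. Suppose that for Gaussian patterns and all large $N$, the inequality $W(s)\ge e^{-aN}$ has probability at least $1/2$. Then $W(s-\eta)\ge e^{-(a+\eta)N}$ w.h.p. for both kinds of patterns. In the same sense, $W(s)\le e^{-aN}$ implies $W(s+\eta)\le e^{-(a-\eta)N}$.*

*Proof.* Fix $\nu>a/\eta$. Put $\psi(y)=y\min(1,ye^{-sN})^\nu$ and $\Psi_s=2^{-N}\sum_C\psi(|C|)$. Then
$$W(s)\le\Psi_s\le W(s-\eta)+e^{-\nu\eta N}.$$
It is enough to show, at $s$ and at $s+\eta$, that $N^{-1}\ln\Psi$ concentrates and that its mean is the same for both kinds of patterns up to $o(1)$.

Adding a pattern multiplies $\Psi_s$ by $\sum_Cw_C\chi_C(\varphi_C)$. Here the weights $w_C\propto\psi(|C|)$ sum to one, $\varphi_C$ is the fraction of $C$ with output $+1$, and
$$\chi_C(\varphi)=\frac{\psi(\varphi|C|)+\psi((1-\varphi)|C|)}{\psi(|C|)}\in[2^{-\nu},1].$$
Changing one pattern thus changes $\ln\Psi_s$ by at most $\nu\ln2$, and McDiarmid's inequality gives concentration.

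All $\chi_C$ have Lipschitz constant at most $\nu+1$. Replace them by their Bernstein polynomials of a fixed large degree, and replace the logarithm on $[2^{-\nu},1]$ by a polynomial. Up to an arbitrarily small error, $\ln\sum_Cw_C\chi_C(\varphi_C)$ becomes a polynomial in the $\varphi_C$ whose degree and sum of absolute coefficients are bounded.

The mean of each monomial is an average of the probabilities in (2). So exchanging one Gaussian pattern for a binary one changes $\mathbb E\ln\Psi_s$ by $o(1)$, uniformly in the other patterns. Exchanging all of them changes it by $o(N)$. ∎

Put $B_\gamma=\gamma\sqrt{8/\pi}$ and let $\varepsilon>0$. For $\gamma>\gamma_g$ and every sufficiently small fixed $s$, w.h.p.
$$e^{-(1+\varepsilon)B_\gamma\sqrt sN}\le W(s)\le e^{-(1-\varepsilon)B_\gamma\sqrt sN}. \tag{5}$$
To prove this, note first that for Gaussian patterns and small $s$, (5) holds with $\varepsilon/2$ in place of $\varepsilon$, with probability at least $1/2$ for all large $N$. Otherwise there would be $s_i\to0$ and arbitrarily fast growing $N_i$ contradicting Theorem 1, in which now $R\sim B_\gamma\sqrt s$. Lemma 5, applied at slightly shifted values of $s$, then gives (5).

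The same argument applies with $\gamma_i\to\infty$ and $s_i=(1\pm\varepsilon/2)\pi(\ln2)^2/(16\gamma_i^2)$. Here $\Lambda/L\to2$ and $R\to\sqrt{1\pm\varepsilon/2}\,\ln2$. Recalling that $W<2^{-N}$ means $W=0$, we find that for every sufficiently large fixed $\gamma$, w.h.p.
$$(1-\varepsilon)\frac{\pi(\ln2)^2}{16\gamma^2}\le s_{\max}\le(1+\varepsilon)\frac{\pi(\ln2)^2}{16\gamma^2}. \tag{6}$$
Since $s_{\max}$ is nonincreasing in $p$, exponentially large cells exist w.h.p. at every fixed loading.

### B. Absence of a gap

**Theorem 2.** *Let $\gamma\ge1$ and $\varepsilon>0$, with Gaussian or binary patterns. There is $c>0$ such that for every $\delta>0$ the following holds w.h.p. For every $s\in[\varepsilon,s_{\max}-\varepsilon]$, at least $e^{cN}$ cells have entropy within $\delta$ of $s$.*

The proof steers a cell along the line
$$\lambda_j=sN+(p-j)\ln2,\qquad0\le j\le p,$$
on which each new pattern halves the size and the final entropy is $s$.

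**Lemma 6.** *For $\varepsilon>0$ there is $c_0>0$ such that the following holds for all $\delta>0$, $s\ge\varepsilon$ and large $N$. Condition on the first $j$ patterns, and let $A$ be one of their cells with $0\le\ln|A|-\lambda_j\le\ln2$. With probability at least $1-N^{-3}$, $A$ contains at least $\frac12\exp[c_0(p-j)-N^{2/3}]$ final cells with entropy within $\delta$ of $s$. In particular it contains at least one.*

*Proof.* Choose $\rho<1$ such that at most $e^{\varepsilon N/4}$ couplings have overlap greater than $\rho$ with a given one. Call a cut *$m$-balanced* if both parts receive a fraction at least $1/(4m)$. By Lemma 1 and (2), a new pattern cuts a set of at least $e^{\varepsilon N/2}$ couplings in an $m$-balanced way, except with probability $5\omega_m(\rho)$. Fix $m_0$ with $5\omega_{m_0}(\rho)\le1/4$, and then $m\ge m_0$ with $5\gamma\omega_m(\rho)\le\delta$.

Construct a random chain of cells $A=A_j\supset A_{j+1}\supset\dots\supset A_p$, and write $X_i=\ln|A_i|-\lambda_i$. When pattern $i+1$ cuts $A_i$, choose $A_{i+1}$ as follows.

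- If the cut is not $m$-balanced, take the larger part.
- If it is $m$-balanced and $X_i>0$, take either part with probability $1/2$.
- If it is $m$-balanced and $X_i\le0$, take a part with probability proportional to its size.

The increments of $X$ lie in $[-\ln(2m),\ln2]$. Condition on the past and on the fractions $\varphi,1-\varphi$ of the cut. In the first case the increment lies in $[0,\ln2]$. In the second its mean is $\frac12\ln[4\varphi(1-\varphi)]\le0$. In the third its mean is $\ln2-H(\varphi)\ge0$.

Let $Y^*$ be the largest absolute value of the martingale formed by the centered increments, and let $U$ count the steps of the first kind. Considering the steps since $X$ last changed sign, we obtain for all $i$
$$-\ln(2m)-2Y^*\le X_i\le(U+1)\ln2+2Y^*.$$

By Azuma's inequality, the following statements hold except with probability $e^{-\Omega(N^{1/3})}$. First, $Y^*\le N^{2/3}$, so that $|A_i|\ge e^{\varepsilon N/2}$ throughout. Second, $U\le\delta N+N^{2/3}$, so that $|X_p|\le\delta N$. Third, at least $\frac34(p-j)-N^{2/3}$ cuts are $m_0$-balanced.

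Call a final cell good if the unique chain leading to it has $|X_p|\le\delta N$ and has the third property. With probability at least $1-N^{-3}$ over the patterns, the chain ends in a good cell with conditional probability at least $1/2$. At an $m_0$-balanced cut, neither part is chosen with probability above $1-1/(4m_0)$. So a given good cell is reached with probability at most $\exp[-c_0(p-j)+N^{2/3}]$, where $c_0=3/(16m_0)$. The bound on their number follows. ∎

*Proof of Theorem 2.* It suffices to treat a finite grid of values of $s$, and hence a single value. Let $M_j$ be the size of the largest cell of the first $j$ patterns. Since $p\ge N$, we have $\ln M_0<\lambda_0$. Let $j$ be the first time at which $\ln M_j\ge\lambda_j$. This is a stopping time, and it exists if $s\le s_{\max}-\varepsilon$. In that case
$$(s+\varepsilon)N\le\ln M_j\le\ln M_{j-1}<\lambda_j+\ln2 .$$
Thus $p-j\ge\varepsilon N$ for large $N$, and Lemma 6 applies to a largest cell at time $j$. Take $c=c_0\varepsilon/2$. ∎

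### C. The cusp

**Theorem 3.** *For fixed $\gamma>\gamma_g$ and Gaussian or binary patterns,*
$$f_\pm(\alpha)=1-(1+o(1))\,\gamma\sqrt{\frac{8(1-\alpha)}{\pi\ln2}}\qquad\text{as }\alpha\uparrow1 .$$

*Proof.* Put $s=(1-\alpha)\ln2$. At most $2^NW(s-\delta)$ cells have entropy at least $s-\delta$, so (5) gives the upper bound on $f_+$.

For the lower bound take $\varepsilon<1/7$ and $\gamma'$ with $\max(\gamma_g,2\gamma/3)<\gamma'<\gamma$. Put $p'=p-\lceil5sN\rceil$. For small $s$ and large $N$ we have $p'\ge\gamma'N$ and $4sN\le\lambda_{p'}\le5sN$.

Apply (5) at loading $\gamma'$ and entropy $4s$. The fraction of couplings whose cell at time $p'$ has at least $e^{\lambda_{p'}}$ elements is w.h.p. at most $\exp[-\frac43(1-\varepsilon)B_\gamma\sqrt sN]$. This is negligible against the lower bound in (5). So at least $2^{N-1}e^{-(1+\varepsilon)B_\gamma\sqrt sN}$ couplings have a cell whose logarithmic size is below the line $\lambda$ at time $p'$, and on or above it at time $p$.

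For $j>p'$, let $\mathcal F_j$ consist of the cells at time $j$ that are on or above the line while their ancestors at times $p',\dots,j-1$ are below it. This family is determined by the first $j$ patterns, and its members satisfy the hypothesis of Lemma 6. The members of all the $\mathcal F_j$ are disjoint, have at most $e^{5sN}$ elements each, and cover the couplings just counted.

By Lemma 6, Markov's inequality and a sum over $j$, w.h.p. at least half of the members of every $\mathcal F_j$ contain a final cell with entropy within $\delta$ of $s$. Hence
$$f_-(\alpha)\ln2\ge\ln2-(1+\varepsilon)B_\gamma\sqrt s-5s .\qquad∎$$

For $\gamma>\gamma_g$ the spectrum therefore lies strictly below its concave envelope just to the left of $\alpha=1$. Such cells never dominate a moment $\sum_C|C|^q$, which is why the Legendre transformation of [1] misses them.

## V. The largest cell at large loading

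The patterns are again Gaussian. For $p\gg N^{3/2}$, (1) and a sum over all pairs show that w.h.p. every cell has one element. For smaller $p$ the natural variable is
$$x=\frac{\pi(\ln2)^2}{16}\,\frac{N^3}{p^2\ln N}.$$
For an integer $k\ge0$, the function $F_k(b)=\sqrt b+\sqrt{k(1-b)}$ increases from $\sqrt k$ to $\sqrt{k+1}$ on $0\le b\le1/(k+1)$. With $b$ in this interval, define
$$g(x)=k+b,\qquad\text{where }k=\lfloor x\rfloor\text{ and }F_k(b)=\sqrt x .$$
Then $g(x)=x$ for $x\le1$, and $g(x)\sim x$ as $x\to\infty$. The function is continuous except at the integers $x=k+1\ge2$, where it jumps from $k+\frac1{k+1}$ to $k+1$.

**Theorem 4.** *Let the patterns be Gaussian and $N\ll p\ll N^{3/2}$. Suppose that no integer $\ge2$ is a limit point of $x$. Then*
$$\frac{\ln M_{\max}}{g(x)\ln N}\to1\quad\text{in probability}.$$

For example, as added patterns take $x$ down through $2$, the largest cell collapses from about $N^2$ to about $N^{3/2}$ elements.

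Passing to a subsequence, we assume $x\to x_0\in[0,\infty]$. If $x_0=\infty$, apply Theorem 1 with $sN=(1\pm\varepsilon)x\ln N$, for which $R\to\sqrt{1\pm\varepsilon}\,\ln2$. This settles that case. From now on $x_0<\infty$. Put $G=\sqrt{2\ln N}$ and $K=2\sqrt x\,G$. Then $K\to\infty$, $K=O(\sqrt{\ln N})$, and
$$p\sqrt{\frac2\pi}\frac K{\sqrt N}=N\ln2. \tag{7}$$

### A. Upper bound

By (1), (7) and a sum over the $4^N$ pairs, w.h.p. all cells have diameter at most $\ln^2N$. Put $m_N=\lfloor N/\ln^4N\rfloor$. There are only $2^Ne^{o(N)}$ sets of at most $m_N$ couplings with such a diameter. By (7) and a union bound, the following holds w.h.p. for every fixed $\varepsilon>0$.

$(*)$ *No cell contains a set of at most $m_N$ points that an independent pattern splits with probability at least $(1+\varepsilon)\sqrt{2/\pi}\,K/\sqrt N$.*

Suppose first that $x_0<1$. Let $m=\lceil N^{(1+\eta)x}\rceil$ with $\eta>0$ so small that $m\le m_N$. A cell with at least $2m$ elements contains $m$ points of equal parity, which are at pairwise distances at least $2$. Since $8\ln m\ge(1+\eta)K^2$, (3) contradicts $(*)$. Hence $M_{\max}<2m$.

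Now let $x_0\ge1$ and $k=\lfloor x_0\rfloor$. Fix $\eta\in(0,1)$ and $b<1/(k+1)$ with $F_k(b)>\sqrt{x_0}$. It suffices to show that a cell with at least $N^{k+b+2\eta}$ elements contradicts $(*)$.

*Reduction to a tree.* Fix an integer $d\ge3x_0/\eta$. By (3) and $(*)$, the cell has no $\lceil N^\eta\rceil$ points at pairwise distances at least $d$. So at least $N^{k+b+\eta}/d$ of its points lie at the same distance $j<d$ from some coupling, which we may take to be $\mathbf 1$. Write them as $J_T$ with $|T|=j$.

Some coloring of the coordinates with $j$ colors gives a fraction at least $j!/j^j$ of these sets one element of each color, as a random coloring shows. Write such a set as $(i_1,\dots,i_j)$ with $i_l$ of color $l$, and arrange these sequences in a tree by their prefixes.

Now work from the leaves to the root. At each level, sort the nodes into dyadic classes by their number of children, keep the class with the most leaves, and trim its nodes to equal degree. Each level costs a factor $O(\ln N)$. We obtain a tree in which every node at depth $l-1$ has exactly $n_l\le N$ children, with $\prod_ln_l\ge N^{k+b}$.

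*Choice of thresholds.* Choose $\nu\in[0,1]^j$ with $N^{\nu_l}\le n_l$ and $\sum_l\nu_l=k+b$. Such a vector is a convex combination of permutations of $(1,\dots,1,b,0,\dots,0)$, with $k$ ones. Let $a$ be the same combination with each of these ones replaced by $(1-b)/k$. By concavity of the square root,
$$N^{a_l}\le n_l,\qquad\sum_la_l=1,\qquad\sum_l\sqrt{a_l}\ge F_k(b).$$
Fix $\zeta>0$ with $\zeta^2<1/d$ and $F_k(b)-d\zeta>\sqrt{x_0}$. Put $t_l=(\sqrt{a_l}-\zeta)G$ and $P_l=\Phi(-t_l)$. If $\sqrt{a_l}\le\zeta/2$, then $P_l\to1$. Otherwise $1/P_l\le N^{a_l-\zeta^2/8}$, and this case occurs for at least one $l$.

Let $\xi$ be an independent pattern, and let $Y$ be the fraction of leaves with $\xi_{i_l}>t_l$ for all $l$. Then $\mathbb EY=\prod_lP_l\ge\frac12N^{-1+\zeta^2/8}$. Given their earlier entries, two independent uniform leaves agree in position $l$ with probability at most $1/n_l$. Hence
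$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\prod_l\Big(1+\frac{1/P_l-1}{n_l}\Big)\to1,$$
uniformly over the trees. So $m_N$ independent uniform leaves w.h.p. include one that is counted by $Y$.

Consequently there is a fixed set $B$ of at most $m_N$ leaves such that $\max_{T\in B}\xi(T)>t:=\sum_lt_l$ with probability $1-o(1)$. By symmetry, also $\min_{T\in B}\xi(T)<-t$ with probability $1-o(1)$.

*Splitting.* Write $\xi_i=\bar\xi+\tilde\xi_i$, where $\bar\xi$ is the mean of the entries and is independent of $\tilde\xi$. Then
$$\xi\cdot J_T=(N-2j)\bar\xi-2\tilde\xi(T).$$
With probability $1-o(1)$, $\tilde\xi(T)$ takes values above $t-1$ and below $-(t-1)$ on $B$. Independently, $|(N-2j)\bar\xi|<2(t-1)$ with probability $(1+o(1))\sqrt{2/\pi}\cdot2t/\sqrt N$. When both events occur, $\xi$ splits $\{J_T:T\in B\}$. Since $\liminf2t/K>1$, this contradicts $(*)$.

### B. Lower bound

We use couplings $J=(1,\dots,1,y)$ with $r$ leading ones and $y\in\{\pm1\}^n$, where $n=N-r$. Put
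$$u_\mu=\max_{i\le r}|\xi_i^\mu|,\qquad v_\mu=\sum_{i\le r}\xi_i^\mu .$$
Call $y$ *admissible* if $|\xi^\mu\cdot J|>K_\mu$ for all $\mu$, where $r$ and the margins $K_\mu$ are chosen as follows.

- If $x_0\le1$, take $r=\lfloor N^{(1-\varepsilon)x}\rfloor$ and $K_\mu=2u_\mu$.
- If $x_0>1$, put $k=\lfloor x_0\rfloor$ and choose $0<b<b'<g(x_0)-k$. This is possible because $x_0$ is not an integer. Choose $\lambda$ with $F_k(b')<\lambda<\sqrt{x_0}$ and take $r=\lfloor N^b\rfloor$. Set $K_\mu=2\lambda G$ if $u_\mu\le\sqrt{b'}G$, and $K_\mu=2\lambda G+2u_\mu$ otherwise.

In the first case $\mathbb EK_\mu\le2\sqrt{2\ln(2r)}$, and in the second $\mathbb EK_\mu=2\lambda G+o(1)$. In both cases $r\le N^{1-c}$ and, by Chebyshev's inequality, w.h.p. $\sum_\mu K_\mu\le(1-c)pK$, for some $c>0$. Also w.h.p. $K_\mu=O(G)$ and $v_\mu=O(\sqrt r\,G)$ for all $\mu$.

Condition on the first $r$ entries of all patterns, and apply Lemma 2 with
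$$I_\mu=[-v_\mu-K_\mu,\,-v_\mu+K_\mu]/\sqrt n .$$
Its first hypothesis is clear, and the second follows from (7). For the third, $|a_\mu|\le|I_\mu|(|v_\mu|+K_\mu)/\sqrt n$ gives
$$\sum_\mu a_\mu^2=O(pr\ln^2N/N^2)=o(\sqrt N).$$
So w.h.p. the number of admissible $y$ is asymptotic to its conditional mean, and in particular is positive.

If $x_0\le1$, the cell of an admissible $J$ contains the $r$ couplings obtained by reversing one of the leading ones. Thus $M_{\max}\ge r$, as required.

If $x_0>1$, consider the $r\binom nk$ couplings obtained from $J$ by reversing one coordinate $i\le r$ and a set $T$ of $k$ of the others. By symmetry take $J=\mathbf 1$, and condition also on its admissibility. This changes the density of each pattern by a factor at most $2$. Pattern $\mu$ can separate the new coupling from $J$ only if
$$K_\mu<|\xi^\mu\cdot J|\le2|\xi_i^\mu|+2|\xi^\mu(T)|.$$
Given the entries in $T$ and the first $r$ entries, the unconditioned variable $\xi^\mu\cdot J$ has density at most $N^{-1/2}$. Averaged over the first $r$ entries, the probability of separation is therefore at most
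$$\frac4{\sqrt N}\,\mathbb E\big(2|\xi_i^\mu|+2|\xi^\mu(T)|-K_\mu\big)_+. \tag{8}$$

Write $\xi_i^\mu=zG$ and $\xi^\mu(T)=\sqrt k\,z'G$. The integrand in (8) vanishes unless either $\sqrt k|z'|>\lambda$, or $|z|\le\sqrt{b'}$ and $|z|+\sqrt k|z'|>\lambda$. Since $\lambda>F_k(b')\ge\sqrt k$, both regions lie outside a disc $z^2+z'^2\le1+c'$ with $c'>0$. The complement of this disc has probability $N^{-1-c'}$, so (8) is $O(N^{-3/2-c'/2})$.

Summing over the $p\le N^{3/2}$ patterns, the expected fraction of these couplings that is separated from $J$ tends to zero. By Markov's inequality, w.h.p. most admissible $J$ keep at least half of them. Hence $M_{\max}\ge\frac12r\binom nk=N^{k+b-o(1)}$. Letting $b\uparrow g(x_0)-k$ completes the proof of Theorem 4. ∎

The construction explains the jumps. For $k<x<k+1$ the available margin allows $k$ spins to be reversed almost anywhere, and one further spin among $N^b$ sites, where $b<1/(k+1)$. At $x=k+1$ the further spin gains access to almost all sites at once.

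## VI. Summary

We have counted directly those cells of the Ising perceptron that the thermodynamic formalism does not see. For Gaussian and binary patterns, the spectrum has no gap at any fixed $\gamma\ge1$. Its width is asymptotic to $\pi\ln2/(16\gamma^2)$ at large loading, and for $\gamma>\gamma_g$ it ends at $(1,1)$ in a square-root cusp. Perfect generalization therefore cannot be extended from the typical teacher to all teachers at any fixed loading. For Gaussian patterns the largest cell stays unbounded as long as $p\ll N^{3/2}$, and it shrinks through infinitely many discontinuous transitions at $p\asymp N^{3/2}/\sqrt{\ln N}$.

We have not calculated $f(\alpha)$ in the middle of the supposed gap, nor the size of the largest cell exactly at a transition point. The mass exponents of [1] are neither confirmed nor contradicted here. What fails is the passage from these exponents to the number of cells.
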